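# Exact Time Series Generation with Diagonal State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models (SSMs) are poor state trackers. At finite precision and any depth, nonnegative gates cannot compute parity and complex gates cannot multiply in a non-solvable group. We show that these limits almost disappear in generation, where a model may choose how to use its noise. Two nonnegative diagonal layers reproduce the law of any input-driven finite automaton with a positive reset probability, exactly and at every length. Every finite hidden Markov process is generated exactly with a single selective channel holding one bit. Nonnegative gates suffice for a Markov chain if and only if each closed class has a self-loop. Every Brownian-driven linear controlled differential equation in dimension $d$ is reproduced in law on $[0,\infty)$ by $d+1$ scalar recurrences. Finally, for group word problems with reset probability $\delta$, we show that the gap which remains is $\Theta(\log(1/\delta))$ bits of memory.

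## 1 Introduction

A parallel-in-time generator turns a sequence of noise variables into a time series without feeding its samples back. Its cost depends on the structure of its transition matrices, and diagonal transitions are the cheapest. Richer structures, such as Structured Linear Controlled Differential Equations (SLiCEs), compute functions that diagonal ones cannot [5, 24].

Berndt et al. [2] ask whether this advantage carries over to generation. They prove that SLiCEs are universal generators on compact latent sets over a fixed horizon. They also separate dense from diagonal transitions on a hard-core sequence law. That separation fixes the noise, allows one layer and uses a linear readout. It leaves open whether the state-tracking hierarchy restricts the *laws* that a diagonal architecture can generate.

We answer this question in the regime where the hierarchy is sharp: one finite-precision model must work at every length.

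**Main contributions.** **(1)** Any positive reset probability collapses the hierarchy to two nonnegative diagonal layers, even with arbitrary covariates (Theorem 1). **(2)** One selective bit suffices for every finite hidden Markov process, and selectivity cannot be dropped (Theorem 2). **(3)** We characterise the Markov chains that nonnegative gates can generate (Theorem 3). **(4)** We give matching memory bounds for the gap that survives, which determine the cost of the hard-core example within three bits (Theorem 4). **(5)** We extend the collapse to dense linear CDEs in continuous time (Theorem 5).

### 1.1 Related work

**Expressivity of state space models.** Limits on state tracking are proved in [7, 18, 21]. Shakerinava et al. [22] show that $k$ complex diagonal layers track a finite group exactly when it has a subnormal series of length $k$ with abelian factors. Heo et al. [10] study depth through Lie algebras. These results concern prescribed input–output maps.

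**Probabilistic automata.** Maler [17] realises every finite Markov chain as a Bernoulli source followed by a cascade of permutation–reset automata. Carlsson and Yu [4] give a related prime decomposition. Both inherit the group components of the Krohn–Rhodes theorem [14]. Under a minorisation condition, Theorem 1 removes all groups and bounds the depth. Rabin's theorem that positive automata with isolated cut-point accept only definite languages [20] concerns acceptance and does not give exact path laws.

**Sampling versus computing.** Sampling can be easier than computing [23], and our use of random labels is related to Kilian's randomisation of group products [12]. Mixing finite Markov chains are known to be finitary factors of i.i.d. noise; see [1]. In such a coding, each output reads a random and generally unbounded amount of noise. We replace this by a bounded window and one bit.

## 2 Exact generation with diagonal transitions

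### 2.1 Diagonal stacks

Let $Z_1,Z_2,\dots$ be i.i.d. letters from a finite alphabet, each letter having positive probability. Their law is part of the model, since any such law is obtained by quantising Gaussian innovations. Let $u_1,u_2,\dots$ be optional covariates in a finite set $U$. Put $h^0_t=(Z_t,u_t)$, with a padding symbol for $t\le0$.

**Definition 2.1 (Diagonal stack).** A diagonal stack of depth $D$ and window $w$ is given by
$$
h^\ell_t=a^\ell(H^\ell_t)\odot h^\ell_{t-1}+b^\ell(H^\ell_t)\quad(1\le\ell\le D),\qquad Y_t=r(H^{D+1}_t),
$$
where $H^\ell_t=(h^j_{t-i})_{0\le j<\ell,\;0\le i<w}$. The vector $h^\ell_t\in\mathbb C^{d_\ell}$ equals a fixed initial value for $t\le0$. The maps $a^\ell,b^\ell,r$ are arbitrary and independent of time. Each coordinate of $h^1,\dots,h^D$, called a *channel*, must take only finitely many values over all inputs and times.

The stack is *nonnegative* if all gates $a^\ell$ are nonnegative. A channel is *selective* if its gate is not constant. It is a *register* if each step either keeps it ($a=1$, $b=0$) or overwrites it ($a=0$). The *memory* is the sum over channels of $\log_2$ of the number of values taken. Windows are not counted.

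Nonnegative stacks abstract Mamba [8], with the window playing the role of its causal convolution. Unrestricted pointwise maps are also assumed in [22]. Here they have finite domains, so ReLU networks realise them exactly. Zero gates are inessential: if an overwrite $(0,b)$ is replaced by $(\varepsilon,(1-\varepsilon)b)$, the error stays $O(\varepsilon)$ at all times and later maps can round it away.

**Definition 2.2 (Generation).** Let $X$ be a Markov chain on a finite set $S$, with $X_0=x_0$ and transition matrix $P_{u_t}$ at time $t$. A stack *generates* $X$ if $(Y_t)_{t\ge1}$ and $(X_t)_{t\ge1}$ have the same law for every covariate sequence. Generation of other processes is defined in the same way. The stack generates $X$ *without look-ahead* if, with $Y_0=x_0$,
$$
\mathbb P(Y_t=y\mid Z_1,\dots,Z_{t-1})=P_{u_t}(Y_{t-1},y)\qquad(t\ge1).
$$

Without look-ahead, the internal state reveals no more about the future than the output does. Exactness is the horizon-free form of the criterion in [2]. For an integer-valued target, a $W_\infty$ error below $1/2$ at every length forces the rounded output to have exactly the target law.

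### 2.2 Universality at all lengths

**Theorem 1 (Noise collapses the hierarchy to two layers).** *Suppose that there are $\delta>0$ and probability vectors $\nu_u$ with*
$$
P_u(x,\cdot)\ge\delta\,\nu_u\qquad\text{for all }x\in S,\ u\in U .
$$
*Then a nonnegative stack of depth $2$ and window $2$ generates $X$ without look-ahead. All its channels are registers, and its second layer has one channel. For fixed $S$, its width is $\exp(O(\log^2(1/\delta)))$ as $\delta\to0$.*

The hypothesis covers all strictly positive transition matrices. It also covers every deterministic automaton that restarts with probability $\delta$, including the word problem of $A_5$. At $\delta=0$, no diagonal stack solves that problem.

The proof is in Appendix A. Its main step shows that a *single* layer can follow any finite automaton with arbitrarily small error probability per step, from every internal state. The second layer detects errors and counts them towards the resets that the target law requires.

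A *finite hidden Markov process* is a function of a finite Markov chain without covariates. Random emissions and initial states are included by enlarging the chain. The class contains the output of every noise-driven recurrent or autoregressive model with finitely many states.

**Theorem 2 (One selective bit).** *Every finite hidden Markov process is generated by a stack with three channels: one binary register, and two non-selective channels whose gates are $1$ and a root of unity. There is a mixing two-state chain that no stack without selective channels generates.*

The proof is in Appendix C. The noise proposes two candidates for a future state, and the bit records which is the true one. The root of unity acts as a clock. The next result says when it can be removed.

**Theorem 3 (Nonnegative gates).** *Let $X$ be a finite Markov chain with matrix $P$, all of whose states are reachable from $x_0$. The following are equivalent.*

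1. *Some nonnegative stack generates $X$.*
2. *Every closed communicating class contains a state $s$ with $P(s,s)>0$.*
3. *A nonnegative stack with one binary register and one channel of constant gate $1$ generates $X$.*

*If there is only one closed class, the second channel in 3 can be omitted.*

The proof is in Appendix D. Condition 2 holds for every finite continuous-time Markov chain observed on a regular grid. It fails for simple random walk on a triangle, although that chain is mixing. Its necessity resembles the periodic-point obstruction in symbolic dynamics [3].

### 2.3 Example: the remaining expressivity gap

Let $G$ be a nontrivial finite group generated by $U\subseteq G$, and let $0<\delta<1$. The *noisy word problem* starts at $X_0=1$. At each step it moves to $u_tX_{t-1}$ with probability $1-\delta$ and otherwise resets to $1$. One dense layer with $|G|$ one-hot states generates it without look-ahead, for every $\delta$.

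**Theorem 4 (The gap is logarithmic).** *Put $B=\lceil\log\delta/\log(1-1/|G|)\rceil$.*

1. *A nonnegative stack with memory at most $(B+1)\log_2|G|$ generates the noisy word problem without look-ahead.*
2. *Every nonnegative stack that does so has memory at least $\log_2(1/\delta)-1$, whatever its depth and window. If $G$ is non-solvable, this holds for all diagonal stacks.*

The proof is in Appendix E. The hard-core chain of [2] is $C_t=\xi_t(1-C_{t-1})$, with $C_0=0$ and i.i.d. $\xi_t\sim\mathrm{Bernoulli}(p)$. It is the case of the two-element group, a single covariate and $\delta=1-p$. Theorems 2–4 give its cost for nonnegative stacks.

| Regime | Least memory in bits |
|---|---|
| $0<p<1$ | exactly $1$ |
| $0<p<1$, without look-ahead | between $\log_2\frac1{1-p}-1$ and $\log_2\frac1{1-p}+2$ |
| $p=1$ | no stack exists |

The diagonal lower bound in [2] is proved at $p=1$. This is the only value at which generation remains impossible in the present model.

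## 3 Generating dense linear CDEs

We now drop the finite-state requirement. Consider the dense linear CDE driven by time and Brownian motion,
$$
dh_t=A_0h_t\,dt+\sum_{i=1}^mA_ih_t\circ dW^i_t,\qquad h_0\in\mathbb R^d, \tag{1}
$$
with Stratonovich integrals and arbitrary matrices $A_i\in\mathbb R^{d\times d}$. In this section the $Z_k$ are i.i.d. uniform on $[0,1]$, and $Z_0$ is padding.

**Theorem 5 (Dense linear CDEs are triangular in law, up to one bit).** *There are $L>0$, $z_0\in\mathbb C^d$ and a binary register $R_k$, whose update is determined by $(Z_{k-1},Z_k)$, with the following property. For some upper triangular $T_k\in\mathbb C^{d\times d}$ and continuous $C_k:[0,L]\to\mathbb C^{d\times d}$, both fixed measurable functions of $(Z_{k-1},Z_k,R_{k-1})$, the process defined by*
$$
z_k=T_kz_{k-1},\qquad Y_{(k-1)L+s}=C_k(s)z_{k-1}\quad(0\le s\le L)
$$
*has the law of the solution of (1) on $C([0,\infty),\mathbb R^d)$.*

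In coordinates,
$$
z^i_k=T^{ii}_kz^i_{k-1}+\sum_{j>i}T^{ij}_kz^j_{k-1}.
$$
The generator is therefore a stack of $d+1$ scalar selective channels. Its coupling and readout are linear in $z$, and the bit is the only recurrent quantity that enters nonlinearly. No solvability or ellipticity assumption is made. The proof is in Appendix F.

## 4 Conclusion

A diagonal model can generate the exact law of a process whose update rule it cannot compute. Without covariates, no finite-state architecture generates more laws than a diagonal stack with one selective bit. With covariates, any reset probability removes the group obstruction. For noisy word problems without look-ahead, a logarithmic memory cost remains.

### 4.1 Limitations and future work

These are representation results, and they do not show that training finds the constructions. The windows in Theorems 2 and 3 grow with the mixing time, and the pointwise maps may be large. The width in Theorem 1 grows very quickly with $|S|$. Dense transitions may therefore be much more economical. We do not know whether Theorem 1 holds with one layer, or with size polynomial in $|S|$. Theorem 5 uses look-ahead and is proved only for Brownian drivers.

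## References

[1] O. Angel, Y. Spinka. Markov chains with exponential return times are finitary. arXiv:1908.06240.

[2] T. Berndt, E. Farjallah, L. Seute, R. Saqur, B. Walker, J. Stühmer. Universal time series generation with neural controlled differential equations. arXiv:2605.28507.

[3] M. Boyle. Lower entropy factors of sofic systems. *Ergodic Theory Dynam. Systems*, 1983.

[4] G. Carlsson, J. Yu. A prime decomposition of probabilistic automata. arXiv:1503.01502.

[5] N. Muca Cirone, A. Orvieto, B. Walker, C. Salvi, T. Lyons. Theoretical foundations of deep selective state-space models. NeurIPS, 2024.

[6] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[7] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.

[8] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

[9] A. Heller. On stochastic processes derived from Markov chains. *Ann. Math. Statist.*, 1965.

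[10] G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573.

[11] K. Ichihara, H. Kunita. A classification of the second order degenerate elliptic operators and its probabilistic characterization. *Z. Wahrsch. Verw. Gebiete*, 1974.

[12] J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.

[13] A. W. Knapp. *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser, 2002.

[14] K. Krohn, J. Rhodes. Algebraic theory of machines I. *Trans. Amer. Math. Soc.*, 1965.

[15] M. Liao. *Lévy Processes in Lie Groups*. Cambridge University Press, 2004.

[16] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

[17] O. Maler. A decomposition theorem for probabilistic transition systems. *Theoret. Comput. Sci.* 145, 1995.

[18] W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML, 2024.

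[19] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

[20] M. O. Rabin. Probabilistic automata. *Information and Control*, 1963.

[21] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. NeurIPS, 2024.

[22] M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.

[23] E. Viola. The complexity of distributions. *SIAM J. Comput.*, 2012.

[24] B. Walker, L. Yang, N. Muca Cirone, C. Salvi, T. Lyons. Structured linear CDEs: Maximally expressive and parallel-in-time sequence models. NeurIPS, 2025.

[25] H. P. Zeiger. Cascade synthesis of finite-state machines. *Information and Control*, 1967.

# Appendices

Two conventions apply to all finite-state constructions. A sample whose law depends on a finite parameter is drawn in advance for every value of that parameter. A uniform variable compared with finitely many thresholds is replaced by its position among them. All randomness for one step then fits into one finite letter.

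## A Proof that two layers suffice

Consider an automaton with finite state set $Q$, on which a letter $\sigma$ acts by $q\mapsto q\cdot\sigma$. An *$\eta$-tracker* for it is a finite automaton with letters $(\sigma,z)$, where $z$ is fresh noise, together with a surjection $c$ from its states onto $Q$, such that
$$
\mathbb P_z\big(c(s\cdot(\sigma,z))\ne c(s)\cdot\sigma\big)\le\eta\qquad\text{for every state }s\text{ and every }\sigma .
$$
An $\eta'$-tracker for an $\eta$-tracker is an $(\eta+\eta')$-tracker for the original automaton.

A *register cascade* is an automaton with states $(q_1,\dots,q_D)$ in which each register receives an instruction to keep its value or to overwrite it with a given value. The instruction for $q_i$ is a function of the letter and the old values $q_1,\dots,q_{i-1}$. An automaton made of registers is *parallel* if all instructions depend on the letter alone.

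**Lemma 6 (Removing groups).** *For every $\eta>0$, every finite automaton has an $\eta$-tracker that is a register cascade.*

*Proof.* **One group.** Represent an element of a finite group $G$ as a product $\gamma_1\cdots\gamma_B$ of registers. To overwrite it with $g$, write $(g,1,\dots,1)$.

To multiply it on the left by $g$, set $e_0=g$ and proceed for $i=1,\dots,B$. If $e_{i-1}=1$, keep $\gamma_i$. Otherwise overwrite it with a fresh uniform element. Call the resulting value $\gamma_i'$, and put $e_i=(\gamma_i')^{-1}e_{i-1}\gamma_i$.

Once some $e_i$ equals $1$, so do all later ones. Each overwrite gives $e_i=1$ with probability $1/|G|$. Hence, from every state,
$$
g\gamma_1\cdots\gamma_B=\gamma_1'\cdots\gamma_B'\,e_B,\qquad \mathbb P(e_B\ne1)\le(1-1/|G|)^B. \tag{2}
$$
The instruction for $\gamma_i$ uses only $g$, the noise and earlier registers.

**General automata.** We use the classical permutation–reset decomposition [14, 25]. Let $Q=[n]=\{1,\dots,n\}$. Store a permutation $\pi_j$ of $[j]$ for each $j=n,\dots,2$, and decode these as $\pi_n\cdots\pi_2(1)$. The decoder is surjective.

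Let $f_n$ be the map induced by the current letter. Given $f_j:[j]\to[j]$, set $\pi_j'=f_j\pi_j$ if $f_j$ is bijective. Otherwise choose $\pi_j'$, as a function of $f_j$ alone, with $\pi_j'(j)\notin f_j([j])$. In both cases $(\pi_j')^{-1}f_j\pi_j$ restricts to a map $f_{j-1}:[j-1]\to[j-1]$. Therefore
$$
f_n\pi_n\cdots\pi_2(1)=\pi_n'\cdots\pi_2'(1).
$$
Each $\pi_j$ is multiplied or overwritten according to the letter and the old $\pi_n,\dots,\pi_{j+1}$. Replace it by $B$ registers as above. By (2), the total error probability is at most $n(1-1/n!)^B$, which is at most $\eta$ for large $B$. ∎

**Lemma 7 (Removing depth).** *For every $\eta>0$, every register cascade has a parallel $\eta$-tracker.*

*Proof.* **Construction.** Let the cascade have $D$ registers. Use $D$ pools of slots, where pool $i$ has $M_i$ slots. Choose the sizes in decreasing order of $i$:
$$
M_i=\Big\lceil\frac D\eta\Big(1+\sum_{j>i}M_j\Big)\Big\rceil. \tag{3}
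$$
A state of the tracker consists of:

- a base state $q^0$ of the cascade;
- the content of each slot, either a letter or empty;
- a total preorder "earlier than" on all slots, with no ties within a pool.

On reading $\sigma$, choose one uniform slot in each pool and write $\sigma$ into it. Make the chosen slots tied with each other and later than all other slots. Keep $q^0$.

Store the preorder using one comparison register for each pair of slots. This register is kept if neither slot is chosen. Otherwise its new value depends only on which of the two were chosen. The tracker is thus parallel.

**Decoder.** Let $\tau$ be a slot or a symbol $\infty$ later than every slot. We define $v_i(\tau)$ by recursion on $i$. A nonempty slot $\rho$ of pool $i$ carries the instruction that the cascade gives register $i$ for the letter in $\rho$ and the values $v_1(\rho),\dots,v_{i-1}(\rho)$. Call $\rho$ *active* if this instruction is an overwrite.

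Let $v_i(\tau)$ be the value written by the latest active slot of pool $i$ strictly before $\tau$, or $q^0_i$ if there is none. Decode the state as $(v_1(\infty),\dots,v_D(\infty))$. States with empty pools show that this decoder is surjective.

**Error bound.** Call a slot of pool $i$ *needed* if it is the latest active slot of that pool strictly before $\tau$, where $\tau$ is $\infty$ or a slot of some pool $j>i$. Pool $i$ has at most $1+\sum_{j>i}M_j$ needed slots. By (3), with probability at least $1-\eta$ no chosen slot is needed. Assume this, and perform the step in two stages.

First empty the chosen slots. We claim that $v_i(\tau)$ is unchanged whenever $\tau$ is $\infty$ or lies in a pool $j>i$. By induction on $i$, the values $v_1,\dots,v_{i-1}$ are unchanged on pool $i$, so its unchosen slots keep their instructions. The latest active slot before $\tau$, if there is one, is needed and was not emptied. This proves the claim.

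Next move the emptied slots to the end and fill them with $\sigma$. Values at the other slots do not change. At each newly filled slot, every $v_j$ equals the old $v_j(\infty)$, because only strictly earlier slots are consulted. The new slot of pool $i$ therefore carries exactly the instruction that the cascade gives register $i$ from the old decoded state. So the decoded state is updated correctly. ∎

**Proof of Theorem 1.** We may assume $\delta<1$. Write $P_u=\delta\nu_u+(1-\delta)Q_u$ with $Q_u$ stochastic. Let $m=\lceil2/\delta\rceil$, and define $\theta\in[\delta/2,1)$ by
$$
(1-\theta)(1-1/m)=1-\delta .
$$
Consider the automaton on $S$ whose letters are all maps $S\to S$. By Lemmas 6 and 7 it has a parallel $(\theta/m)$-tracker.

Layer 1 consists of $m$ copies of this tracker, each initially decoding to $x_0$. At time $t$, independently draw:

- a random map $F$ with $F(x)\sim Q_{u_t}(x,\cdot)$ for each $x$;
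- a state $x^*\sim\nu_{u_t}$;
- a uniform index $J\in[m]$;
- the noise for all trackers.

Overwrite copy $J$ with a fixed state that decodes to $x^*$, and let the other copies read $F$. Every instruction depends only on $(Z_t,u_t)$.

Let $E$ be the event that some copy would make an error on reading $F$. We include copy $J$ here, so that $E$ does not depend on $J$. The probability $e$ of $E$, given the past and $F$, is at most $\theta$. Raise an *alarm* if $E$ occurs. If it does not, raise one with probability $(\theta-e)/(1-e)$, using fresh noise. Given the past, the alarm has probability exactly $\theta$ and is independent of $(F,x^*,J)$. It is a function of $(h^1_{t-1},Z_t,u_t)$.

Layer 2 is one register $I_t\in[m]$. It is overwritten with $J$ at an alarm and kept otherwise. The output $Y_t$ is the decoded state of copy $I_t$.

If there is an alarm or $J=I_{t-1}$, then $Y_t=x^*$. Otherwise $Y_t=F(Y_{t-1})$. Given the past, the second case has probability $1-\delta$ and is independent of $(F,x^*)$. The conditional law of $Y_t$ is therefore $P_{u_t}(Y_{t-1},\cdot)$.

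For fixed $S$, Lemma 6 uses $D=O(\log(1/\delta))$ registers. By (3), the number of slots is $(D/\delta)^{O(D)}$. This gives the width bound. ∎

## B The transition semigroup of a stack

The *total state* of a stack is $H_t^{D+1}$. Its reachable values form a finite automaton with letters $(z,u)$. Encode input symbols as numbers, and order the coordinates by layer and then by delay.

Each letter acts *triangularly*: it updates a coordinate by $x\mapsto\alpha x+\beta$, where $\alpha$ and $\beta$ depend only on the letter and the old earlier coordinates. Input and delay coordinates have $\alpha=0$. Words also act triangularly, with nonnegative slopes if the stack is nonnegative.

The following is the known state-tracking obstruction [21, 22], proved here for stacks with windows.

**Lemma 8.** *Every group in the transition semigroup of a stack is solvable. For a nonnegative stack it is trivial.*

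*Proof.* Such a group $\Gamma$ acts faithfully by permutations on the image $F$ of its identity element. Let $\Gamma_i$ be the subgroup that fixes the first $i$ coordinates of every point of $F$.

For each value of these coordinates, $\Gamma_i$ acts on the next coordinate by affine maps that permute a finite subset of $\mathbb C$. These permutations are rotations about the barycentre of the subset. They commute, and they are trivial when the slopes are nonnegative. The common kernel of these actions is $\Gamma_{i+1}$. Thus $\Gamma_i/\Gamma_{i+1}$ is abelian, and it is trivial for a nonnegative stack. ∎

## C Proof that one selective bit suffices

Call a Markov kernel on a standard Borel space *flat* if
$$
K(x,dy)=\mu(dy)+p(x,y)\beta(dy),\qquad 0\le p\le\tfrac12,
$$
for a nonnegative measure $\mu$ and a probability measure $\beta$. The mass $|\mu|$ is then at least $1/2$. Separating a common part in this way is the usual splitting idea [19].

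A finite stochastic matrix is flat whenever
$$
\sum_y\Big(\max_xK(x,y)-\min_xK(x,y)\Big)\le\tfrac12. \tag{4}
$$
To see this, take $\mu(y)=\min_xK(x,y)$ and take $\beta$ proportional to the summands, or arbitrary if they all vanish.

**Lemma 9 (Two candidates).** *Let $K_k=\mu_k+p_k\beta_k$ be flat kernels. For each $k\ge1$, independently draw a fair bit $o_k$, a uniform $V_k\in[0,1]$, $y_k\sim\beta_k$ and $y_k'\sim\mu_k/|\mu_k|$. Label the candidates by $c_k(o_k)=y_k$ and $c_k(1-o_k)=y_k'$, with $c_0(0)=c_0(1)=x_0$. Set*
$$
a_k=\mathbf 1\{V_k<2p_k(c_{k-1}(o_k),y_k)\},\qquad R_k=a_kR_{k-1}+(1-a_k)(1-o_k).
$$
*For either value of $R_0$, the process $X_k=c_k(R_k)$ is a Markov chain from $x_0$ with kernels $K_k$.*

The gate $a_k$ depends only on the draws at steps $k-1$ and $k$.

*Proof.* Condition on all draws before step $k$. We have $R_k=o_k$ exactly when $a_k=1$ and $o_k=R_{k-1}$. The latter event has probability $1/2$ and implies $c_{k-1}(o_k)=X_{k-1}$. Hence
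$$
\mathbb P(R_k=o_k,\ X_k\in dy\mid\text{past})=p_k(X_{k-1},y)\beta_k(dy).
$$
The event $R_k\ne o_k$ has the remaining probability $|\mu_k|$ and is independent of $y_k'$. On it $X_k=y_k'$, so it contributes $\mu_k(dy)$. ∎

**Proof of Theorem 2: construction.** Let $P$ be the hidden transition matrix, and let $L_0$ be a common multiple of the periods of its closed classes. Every closed class of $P^{L_0}$ is aperiodic. Let $\kappa$ be the class in which $(X_{kL_0})$ is absorbed.

Given $\kappa$, this process is a Markov chain with kernel $P^{L_0}(x,y)g(y)/g(x)$ on $\{g>0\}$, where $g(x)$ is the probability of absorption in $\kappa$ from $x$. It has a single closed class, which is aperiodic. The powers of its kernel therefore converge to a matrix with equal rows. By (4), there is a multiple $L$ of $L_0$ such that $(X_{kL})$ has a flat kernel given each $\kappa$.

The sequence $(X_{kL})$ determines $\kappa$. Given this sequence, the intervening path segments are independent $P$-bridges.

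Layer 1 has two channels. The first is the clock $e^{2\pi it/L}$. The second has gate $1$, receives a sample of $\kappa$ at time $1$, and receives $0$ afterwards. Time $1$ is recognised from the padding.

Layer 2 is the bit of Lemma 9. Its $k$th update occurs at time $(k-1)L+1$, and it is kept at other times. The noise at that time also supplies a bridge for every possible pair of endpoints. With window $2L$, the readout recovers $X_{(k-1)L}$ and $X_{kL}$ throughout block $k$ and emits the observations along the corresponding bridge.

**Proof of Theorem 2: selectivity is necessary.** Suppose that a stack without selective channels generates the hard-core chain with $0<p<1$. Fix a total state $s$ in a closed communicating class. We claim that, for some $k$, words of equal length with the same last $k$ letters lead from $s$ to the same state.

We argue by induction on the coordinates. Suppose that $k$ works for the earlier coordinates, and let $\alpha$ be the constant slope of the next one. If $\alpha=0$, then $k+1$ works.

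Otherwise take two such words $\omega,\omega'$ and a word $\tau$ with $s\cdot\omega\tau=s$. Both $\omega\tau$ and $\omega'\tau$ restore the earlier coordinates of $s$. Over those coordinates, they act on the next one by affine maps with the same nonzero slope. Both maps permute its finite set of reachable values. No nontrivial translation preserves a nonempty finite set, so the two maps coincide. Since $\tau$ acts injectively on this coordinate, $s\cdot\omega$ and $s\cdot\omega'$ agree on it. This proves the claim.

Let $E$ be the event that the noise begins with a fixed word leading to $s$. Given $E$, the output $Y_t$ is a function of $t$ and the last $k$ letters for all large $t$. Thus $\operatorname{Cov}(Y_t,Y_{t+k}\mid E)=0$.

On the other hand, the law of $Y$ given $E$ has a bounded density with respect to the law of the chain. Approximate this density in $L^1$ by functions of finitely many coordinates. Mixing then shows that the conditional covariance converges to the stationary covariance. That covariance is $(-p)^kp/(1+p)^2\ne0$, a contradiction. ∎

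## D Proof of the characterisation for nonnegative gates

Say that a chain has a *positive column* if some state is reached from every state in one step with positive probability. The first lemma uses the invariant-cone method of Heller [9].

**Lemma 10.** *Suppose that $P(s,s)>0$ and that $s$ is reachable from every state. Then $X_t$ can be realised as a fixed function of a bounded number of the most recent states of a finite chain with a positive column.*

*Proof.* Moving along shortest paths gives a map $f$ and an integer $k\ge1$ with $P(x,f(x))>0$, $f(s)=s$ and $f^k\equiv s$. For a small $\lambda\in(0,1)$, write $P(x,\cdot)=\lambda\delta_{f(x)}+(1-\lambda)Q(x,\cdot)$, where $\delta_y$ is a point mass. So $X$ is driven by i.i.d. symbols. The symbol $\star$, of probability $\lambda$, applies $f$. The symbol $\circ$ applies a fresh random map with kernel $Q$. We will construct another presentation of these symbols.

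**An invariant cone.** For $0\le j\le k$, let $e_j$ be the law of $j$ stars followed by i.i.d. symbols. These laws are linearly independent. For $v=\sum v_je_j$, write $|v|=\sum v_j$. Define a linear map $\Theta$ by $\Theta e_0=\lambda e_0$ and $\Theta e_j=e_{j-1}$ for $j\ge1$. For every finite word $\omega$, cylinder masses satisfy
$$
v(\star\omega)=(\Theta v)(\omega),\qquad v(\circ\omega)=(1-\lambda)v_0\,e_0(\omega). \tag{5}
$$

The span of the $e_j$ is $\mathbb Re_0\oplus\ker\Theta^k$. On the second summand, the polyhedral norm $\|v\|=\sum_{j<k}(2/\lambda)^j\|\Theta^jv\|_1$ satisfies $\|\Theta v\|\le(\lambda/2)\|v\|$. Here $\|\cdot\|_1$ is taken in the basis $(e_j)$. Put
$$
\mathcal C=\{\alpha e_0+v:\ v\in\ker\Theta^k,\ \|v\|\le\gamma\alpha\}.
$$
For small $\gamma>0$, every nonzero element of $\mathcal C$ has positive mass and positive $e_0$-coordinate. This cone is finitely generated, and $\Theta$ maps its nonzero elements into its interior. Also $\Theta^ke_k=e_0$ is an interior point.

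Define $\Theta_\eta v=\Theta v-\eta|v|e_k$. For small $\eta>0$, continuity gives $\Theta_\eta\mathcal C\subseteq\mathcal C$ and $\Theta_\eta^ke_k\in\mathcal C$. For $0\le j<k$, the vector $\Theta_\eta^je_k$ has zero $e_0$-coordinate and mass $(1-\eta)^j$.

Let $\mathcal V$ consist of these $k$ vectors, the generators of $\mathcal C$ and $e_0$, all normalised to mass one. For each $v\in\mathcal V$ we can write $\Theta_\eta v=\sum_{v'\in\mathcal V}q(v,v')v'$ with $q\ge0$.

**The hidden chain.** From $v\in\mathcal V$:

- with probability $(1-\lambda)v_0$, emit $\circ$ and move to $e_0$;
- with probability $\eta$, emit $\star$ and *jump* to $e_k$;
- with probability $q(v,v')$, emit $\star$ and move to $v'$.

These probabilities sum to $(1-\lambda)v_0+|\Theta v|=1$. By (5) and induction on word length, the symbols emitted from $v$ have law $v$. Starting from $e_0$ they are i.i.d., yet every jump is followed by at least $k$ more stars.

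Drive $X$ by these symbols. Let $\widetilde X$ use the same symbols and random maps, except that a jump sets it to $s$. A completed run of stars that contains a jump leaves both processes at $s$. Hence they agree at every $\circ$, where time $0$ counts as a $\circ$.

It follows that $X_t=f^j(\widetilde X_{t-j})$ if the last $\circ$ occurred $j<k$ steps ago, and $X_t=s$ otherwise. The triple of hidden vector, symbol and $\widetilde X$ is a finite Markov chain. It moves to $(e_k,\star,s)$ from every state with probability at least $\eta$. ∎

**Lemma 11.** *A finite chain with a positive column is generated by a stack whose only channel is a binary register.*

*Proof.* Let the chain have $n$ states, with $P(x,s)\ge\eta>0$ for all $x$. Choose integers $L$ and $N$ with $n(1-\eta/2)^L\le1/2$ and $\varepsilon=L/N\le\eta/2$. Write $P=\varepsilon\delta_s+(1-\varepsilon)Q$. Then $Q(x,s)\ge\eta/2$, so the rows of $Q^j$ differ by at most $(1-\eta/2)^j$ in total variation. By (4), $Q^j$ is flat for every $j\ge L$.

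**Resets.** Give the positive times i.i.d. uniform colours in $[N]$. At time $t$, extend the set of colours seen in the previous $L$ steps to a set of exactly $L$ colours by a fixed rule. Call $t$ a *reset* if its colour lies in this set. The reset indicators are i.i.d. Bernoulli($\varepsilon$).

Divide time into *stretches*, each beginning at $0$ or at a reset. Within a stretch, times of equal colour are more than $L$ apart.

**Anchors.** We use greedy selection by colour, as in local graph algorithms [16]. The first time of each stretch is an anchor. Then take the colours in order. Add every time of the current colour that is at distance at least $L$ from all anchors already chosen in its stretch.

Consecutive anchors in a stretch are at least $L$ and less than $2L$ apart. Fewer than $L$ times follow its last anchor. By induction on the rounds, whether $t$ is an anchor depends only on colours within distance $(N+1)L$.

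**The chain.** Given the colours, apply Lemma 9 along the anchors of each stretch, using $Q^j$ for a gap of length $j$. Start from $s$, or from $x_0$ in the first stretch. The lemma allows either initial bit, so one register serves all stretches. Fill the gaps with independent $Q$-bridges, and follow the last anchor by an unconditioned $Q$-path. The result follows $Q$ between resets and equals $s$ at resets. Its transition matrix is therefore $P$.

**Causality.** Attach all auxiliary draws to the anchors that use them. For some constant $\rho$, the gate at time $t$ uses only draws attached to $[t-\rho,t+\rho]$. The output uses these draws and the current bit, since together they determine the bit at the next anchor.

Let $Z_t$ carry the draws for time $t+\rho$. Let it also carry a spare set of draws for times $1,\dots,\rho$, which is used only when $t=1$. This implements the construction with window $2\rho+2$. ∎

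**Proof of Theorem 3.** Clearly 3 implies 1.

Assume 1, and fix a closed class. Some finite noise word brings the output into this class. Follow it by repetitions of one letter $z$. By Lemma 8, the transition semigroup has no nontrivial groups, so $z^j$ and $z^{j+1}$ act identically for large $j$. The output then repeats a state of the class. Every finite noise word has positive probability, so that state has a self-loop. This proves 2.

Assume 2. Sample the eventual closed class at time $1$ and store it in a channel with gate $1$, as in Appendix C. This channel is unnecessary if there is only one class. Conditional on the class, the chain satisfies the hypothesis of Lemma 10. Apply Lemma 11 to the resulting presentation and enlarge the readout window. The stored class selects the update rule of the single register. This proves 3. ∎

## E Proof of the remaining expressivity gap

**Upper bound.** Represent the state as $\gamma_1\cdots\gamma_B\,\rho$, with one $G$-valued register in each layer, all initially $1$. Update the $\gamma_i$ as in (2), with $g=u_t$. The event $e_B\ne1$ has probability at most $\delta$. As in the proof of Theorem 1, enlarge it to an alarm of conditional probability exactly $\delta$.

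At an alarm, overwrite $\rho$ with $(\gamma_1'\cdots\gamma_B')^{-1}$. Otherwise keep it. The output becomes $1$ at an alarm and is multiplied by $u_t$ otherwise, as required.

**Lower bound.** Let $M=2^{\text{memory}}$, and suppose that $M\delta<1/2$. Write $c(s)$ for the output at total state $s$. For a word $v$ of $k=(D+1)w$ letters, let $F_v$ be the set of total states reached by input words ending in $v$.

We have $|F_v|\le M$. Indeed, $v$ and one value of layer 1 determine that layer on the last $Dw$ steps. One value of layer 2 then determines it on the last $(D-1)w$ steps, and so on.

Form a directed graph on the words $v$. The edge labelled $(z,u)$ appends this letter and deletes the first. Retain the edge only if
$$
c(s\cdot(z,u))=u\,c(s)\qquad\text{for every }s\in F_v .
$$
Because there is no look-ahead, each $s$ excludes noise letters of total probability at most $\delta$. So for each vertex and each $u$, the retained letters have probability greater than $1/2$. In particular, any two vertices have a retained label in common.

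Choose $v$ in a closed strongly connected component. For a closed walk $\omega$ at $v$, let $g(\omega)$ be the product of its covariates, with later ones on the left. Then $F_v\cdot\omega\subseteq F_v$ and
$$
c(s\cdot\omega)=g(\omega)c(s)\qquad(s\in F_v). \tag{6}
$$
The elements $g(\omega)$ form a subgroup $G'\le G$.

Fix $u\in U$. Compare the empty walk at $v$ with a one-edge walk having covariate $u$. Extend both by the same $k$ labels, each retained at both current vertices. The two walks now end at the same vertex. Extend both by the same walk back to $v$. Their products have the form $g$ and $gu$, so $u\in G'$. Hence $G'=G$.

By (6), the finite semigroup $\Sigma$ of transformations induced by closed walks maps homomorphically onto $G$. If $e$ is an idempotent in its minimal ideal, then $e\Sigma e$ is a group, and it still maps onto $G$. This contradicts Lemma 8 if $G$ is non-solvable or the stack is nonnegative. Therefore $M\ge1/(2\delta)$, which proves Theorem 4. For $\delta=0$, the same argument excludes every such stack. ∎

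## F Proof that dense linear CDEs are triangular in law

Let $\Phi_t$ be the fundamental solution of (1). Triangularising a matrix process in a moving frame is classical; see [15]. We choose the frame so that Lemma 9 can generate it.

**A compact orbit of flags.** Let $\mathfrak g$ be the real Lie algebra generated by $A_0,\dots,A_m$, and let $G$ be the corresponding connected matrix group. Then $\Phi_t\in G$. Take a Levi decomposition $\mathfrak g=\mathfrak s\oplus\mathfrak r$, with $\mathfrak s$ semisimple and $\mathfrak r$ the radical. We use two standard facts of Lie theory [13]:

- The radical acts by scalars in every irreducible finite-dimensional complex representation.
- The connected matrix group $G_{\mathfrak s}$ with Lie algebra $\mathfrak s$ has an Iwasawa decomposition $KAN$, with $K$ compact and $AN$ connected and solvable.

Fix a composition series of the $\mathfrak g$-module $\mathbb C^d$. The complete flags that refine this series form a $G$-invariant set, on which the radical acts trivially. By Lie's theorem on each composition factor, $AN$ fixes one such flag $x_*$. Thus
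$$
\mathcal M=Gx_*=G_{\mathfrak s}x_*=Kx_*
$$
is a compact homogeneous manifold. Let $\beta$ be its $K$-invariant probability measure.

**A bounded density.** For $x\in\mathcal M$, the process $\Phi_tx$ is a diffusion. Its vector fields are induced by the images $\bar A_i$ of the $A_i$ in $\mathfrak g/\mathfrak r\cong\mathfrak s$.

The ideal generated by $\bar A_1,\dots,\bar A_m$ has codimension at most one, since the quotient is generated by $\bar A_0$. A semisimple Lie algebra has no one-dimensional quotient, so this ideal is all of $\mathfrak s$. Its vector fields span every tangent space of $\mathcal M$. This is the parabolic Hörmander condition.

Under that condition, the time-one kernel $P$ has a jointly smooth density with respect to $\beta$ [11]. By compactness, the density is bounded. The same conclusion is immediate if $\mathcal M$ is a point.

**A flat power.** A kernel with bounded density satisfies Doeblin's condition. Doeblin's decomposition [6, §V.5] then gives an integer $L_0$, a nonempty measurable set $\mathcal M_0$ closed under $P^{L_0}$, and a $P^{L_0}$-invariant probability $\pi$ on $\mathcal M_0$, such that
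$$
\sup_{x\in\mathcal M_0}\|P^{nL_0}(x,\cdot)-\pi\|_{\mathrm{TV}}\longrightarrow0 .
$$
Since
$$
P^{(n+1)L_0}(x,\cdot)-\pi=(P^{nL_0}(x,\cdot)-\pi)P^{L_0}
$$
and $P^{L_0}$ has bounded density, the densities converge uniformly.

Choose a multiple $L$ of $L_0$ for which the densities satisfy $|p_L(x,y)-\pi(y)|\le1/4$ on $\mathcal M_0\times\mathcal M_0$. Then
$$
0\le p_L(x,y)-(\pi(y)-\tfrac14)^+\le\tfrac12 .
$$
Normalising $\beta$ on $\mathcal M_0$ can only decrease this remainder density. So $P^L$ is flat on $\mathcal M_0$.

**The generator.** Fix $x_0\in\mathcal M_0$, and put
$$
X_k=\Phi_{kL}x_0,\qquad \Gamma_k(s)=\Phi_{(k-1)L+s}\Phi_{(k-1)L}^{-1}\quad(0\le s\le L).
$$
The paths $\Gamma_k$ are i.i.d., and $X_k=\Gamma_k(L)X_{k-1}$. Given the chain $(X_k)$, these paths are independent, and the law of $\Gamma_k$ depends only on $(X_{k-1},X_k)$.

We can therefore realise the joint law in the opposite order. Generate $(X_k)$ by Lemma 9. Then set $\Gamma_k=\Psi(X_{k-1},X_k,\xi_k)$, where the $\xi_k$ are fresh uniform variables and $\Psi$ is a measurable sampler for the conditional law. Encode all draws at step $k$ in $Z_k$. The triple $(X_{k-1},X_k,\Gamma_k)$ is now a function of $(Z_{k-1},Z_k,R_{k-1})$.

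Choose measurably a unitary matrix $O(x)$ that carries the standard flag to $x$. Define
$$
T_k=O(X_k)^*\,\Gamma_k(L)\,O(X_{k-1}),\qquad C_k(s)=\Gamma_k(s)O(X_{k-1}),\qquad z_0=O(x_0)^*h_0 .
$$
Almost surely $T_k$ fixes the standard flag, so it is upper triangular. The frames cancel in the product, giving
$$
C_k(s)\,T_{k-1}\cdots T_1z_0=\Gamma_k(s)\,\Gamma_{k-1}(L)\cdots\Gamma_1(L)\,h_0 .
$$
Jointly in $k$ and $s$, the right-hand side has the law of $h_{(k-1)L+s}$. This proves Theorem 5. ∎
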